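\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bfs}{\boldsymbol{s}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\CW}{\mathscr{C}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Mybox}{\mathrm{Box}}
\newcommand{\xnd}{x_{\mathrm{nodist}}}
\newcommand{\SetP}{\mathrm{PrOccupySet}_P}
\newcommand{\SetS}{\mathrm{PrOccupySet}_S}

\begin{document}
\title{Convexity and Compactness of Probabilistic Occupied Sets Using a Doubling Argument, for Convex Compact Obstacles with Log-Concave Disturbances}
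\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Vinod and Oishi on keep-out sets for stochastically moving obstacles. The theorem concerns a convex and compact rigid body that translates under known affine dynamics driven by independent log-concave disturbances. It states that the points occupied with probability at least $\alpha>0$ at a given time form a convex and compact set. The difficulty lies in the midpoint Pr\'ekopa--Leindler inequality, which we prove in all dimensions at once. Its best constant $K$ is finite, and applying the inequality to a function and its reflection gives $K\leq\sqrt{K}$. The argument needs no induction on dimension or time, no transport map, and no form of the Brunn--Minkowski inequality. We also recover the cover of the keep-out set by finitely many convex and compact sets when the dynamics switch according to a finite Markov chain independent of the disturbances.
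\end{abstract}

\noindent\textbf{\emph{Index terms}}--- Stochastic reachability; obstacle avoidance; log-concavity; Pr\'ekopa--Leindler inequality

\section{Introduction}

A motion planner that must limit the probability of collision with a randomly moving obstacle needs to know which states the obstacle is likely to cover. These states form a keep-out set, and convexity and compactness of this set permit its approximation by polytopes. Building on forward stochastic reachability~\cite{HVO,VHO}, Vinod and Oishi established both properties for convex and compact obstacles with affine dynamics and log-concave disturbances~\cite[Thm.~5]{VO}. This is the main theorem of their paper: it justifies their projection algorithm and yields their covering result for switched dynamics~\cite[Thm.~6]{VO}. They obtain closedness from Fatou's lemma, boundedness from a packing argument, and convexity from the log-concavity of the law of the state. The last step relies on the classical theorem that independent log-concave random vectors are jointly log-concave, and most of the work lies there. Three elementary approaches to this step are standard.

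The geometric approach checks the log-concavity inequality on axis-aligned boxes and then extends it to general sets~\cite{Borell},~\cite[Thms.~2.6 and~2.7]{DJ}. In the manner of Hadwiger and Ohmann~\cite{HO}, the extension uses hyperplane cuts that divide masses in equal proportions, an induction on the number of boxes, and an approximation by finite unions of boxes.

The functional approach passes to a log-concave density by Borell's characterization~\cite{Borell} and applies the Pr\'ekopa--Leindler inequality~\cite{Prekopa71,Leindler,Prekopa73}. This inequality is usually proved on the line, by monotone transport or by comparing level sets, and then lifted by induction on the dimension~\cite{Gardner}. Other proofs use stochastic calculus~\cite{CM}, or combine a transport of heights with the Brunn--Minkowski inequality~\cite{MR}.

The approach closest to ours is the symmetrization proof of Brascamp and Lieb, presented in~\cite{Simon} and~\cite[Sec.~3.1.3]{SW}. It reduces to one integration variable by induction, and rewrites a product of two integrals in sum and difference coordinates. This doubling leaves a statement about even functions, which is proved separately through their level sets. Doubling is also a known way to compare best constants. Examples are Ball's convolution inequality for the Brascamp--Lieb functional (see~\cite[Sec.~2]{NT}) and the reduction to symmetric measures by Courtade and Wang~\cite[Prop.~12]{CW}.

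We borrow the doubling from these works and observe that the symmetric case needs no proof of its own. It is an instance of the original inequality in which two integrals coincide, so it holds with the \emph{square root} of the best constant. A crude bound therefore improves itself to the sharp one, much as in the tensor power trick. To our knowledge this way of closing the argument is new. The inequality and the theorems it yields are known.

This paper contributes:
\begin{enumerate}
\item a proof of the midpoint Pr\'ekopa--Leindler inequality for bounded integrable functions that uses only Tonelli's theorem and affine substitutions (Lemma~\ref{lem:PL}), and
\item a derivation of~\cite[Thms.~5 and~6]{VO} from that lemma and the definition of a log-concave measure, with no added hypothesis (Theorems~\ref{thm:DPV} and~\ref{thm:DMSP}).
\end{enumerate}
The proofs invoke no result of~\cite{VO} and no theorem about log-concave measures.

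Section~\ref{sec:prelim} poses the problems and proves the integral inequality. Section~\ref{sec:sys} recalls the obstacle models. Section~\ref{sec:occup} proves the two theorems, and Section~\ref{sec:conc} concludes.

\section{Problem statements and preliminaries}
\label{sec:prelim}

Random vectors are written in bold, $\oplus$ is the Minkowski sum, and $1_{\mathcal G}$ is the indicator function of $\mathcal G$. We write $\Ball(c,r)=\{y:\|y-c\|_2\leq r\}$ and $\Mybox(c,r)=\{y:\|y-c\|_\infty\leq r\}$, with the dimension given by $c$. Integrals are taken over the whole space with respect to Lebesgue measure.

\subsection{Problem statements}

We consider the two models of~\cite{VO}: discrete-time affine parameter-varying stochastic systems (DPV), and Markovian switched systems with DPV subsystems (DMSP). In both problems the obstacle is convex and compact, the disturbance is log-concave, and $\alpha>0$.

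\begin{prob}\label{prob:DPV}
Prove from first principles that the $\alpha$-probabilistic occupied set under DPV dynamics is convex and compact.
\end{prob}

\begin{prob}\label{prob:DMSP}
Deduce an explicit finite cover of the corresponding set under DMSP dynamics by convex and compact sets.
\end{prob}

\subsection{Real analysis}

Call a triple $(f,g,h)$ of bounded, integrable Borel functions $\R^d\to[0,\infty)$ \emph{admissible} if
\begin{align}
f(a)\,g(b)\leq h\Big(\frac{a+b}{2}\Big)^2\qquad\text{for all }a,b\in\R^d.\label{eq:adm}
\end{align}

\begin{lem}{\textbf{(Midpoint Pr\'ekopa--Leindler inequality)}}\label{lem:PL}
Every admissible triple satisfies $\int f\int g\leq\left(\int h\right)^2$.
\end{lem}

\begin{proof}
Fix $d$. We show that I) the inequality holds up to a constant factor, and II) the best factor is at most its own square root.

\emph{Part I) A finite constant}: We may assume that neither $f$ nor $g$ is identically zero. Take square roots in \eqref{eq:adm}, integrate over one variable, and take the supremum over the other. This gives
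\begin{align*}
\sqrt{\sup g}\int\sqrt f\leq 2^d\int h
\qquad\text{and}\qquad
\sqrt{\sup f}\int\sqrt g\leq 2^d\int h.
\end{align*}
Since $f\leq\sqrt{\sup f}\,\sqrt f$, and likewise for $g$, multiplying gives $\int f\int g\leq 4^d\left(\int h\right)^2$. Hence there is a least $K\in[0,4^d]$ such that
\begin{align}
\int f\int g\leq K\Big(\int h\Big)^2\qquad\text{for every admissible triple.}\label{eq:K}
\end{align}

\emph{Part II) $K\leq\sqrt K$}: Given an admissible triple and $z\in\R^d$, set
\begin{align*}
f_z(a)=f(a)g(z-a),\qquad g_z(a)=g(a)f(z-a),\qquad h_z(a)=h(a)h(z-a).
\end{align*}
These functions are bounded and integrable. They form an admissible triple, since \eqref{eq:adm} applies to each bracket in
\begin{align*}
f_z(a)\,g_z(b)=\big[f(a)g(b)\big]\big[f(z-b)g(z-a)\big]\leq h\Big(\frac{a+b}{2}\Big)^2h\Big(z-\frac{a+b}{2}\Big)^2=h_z\Big(\frac{a+b}{2}\Big)^2.
\end{align*}
Moreover $g_z(a)=f_z(z-a)$, so $\int g_z=\int f_z$. Applying \eqref{eq:K} to this triple and taking square roots,
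\begin{align*}
\int f(a)g(z-a)\,da\leq\sqrt K\int h(a)h(z-a)\,da.
\end{align*}
Integration over $z$ gives $\int f\int g\leq\sqrt K\left(\int h\right)^2$ by Tonelli's theorem. The triple was arbitrary and $K$ is least, so $K\leq\sqrt K$. Thus $K\leq1$.
\end{proof}

\subsection{Probability theory}

As in~\cite{VO}, a Borel probability measure $\mu$ on $\R^p$ is \emph{log-concave} if
\begin{align}
\mu\big(\zeta\mathcal G_1\oplus(1-\zeta)\mathcal G_2\big)\geq\mu(\mathcal G_1)^{\zeta}\mu(\mathcal G_2)^{1-\zeta}\label{eq:lc}
\end{align}
for all convex Borel sets $\mathcal G_1,\mathcal G_2$ and all $\zeta\in(0,1)$. A law supported on a subset of $\R^p$ is regarded as a measure on $\R^p$. Averaging over boxes turns \eqref{eq:lc} into a pointwise inequality. This device is standard; see~\cite[Sec.~2]{KL} for its use on the line.

\begin{lem}{\textbf{(Box averages)}}\label{lem:box}
Let $\bw_0,\ldots,\bw_{\tau-1}$ be independent random vectors in $\R^p$ with log-concave laws, and let $\overline{\bw}\in\R^d$, $d=p\tau$, be their concatenation. Let $\varepsilon>0$, and let $\bv$ be uniform on $\Mybox(0,\varepsilon)\subset\R^d$ and independent of $\overline{\bw}$. Then $\overline{\bw}+\bv$ has a density $\psi$ such that $(\psi,\psi,\psi)$ is admissible.
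\end{lem}

\begin{proof}
By Tonelli's theorem and independence, a bounded Borel density of $\overline{\bw}+\bv$ is
\begin{align*}
\psi(a)=(2\varepsilon)^{-d}\,\Prob\{\overline{\bw}\in\Mybox(a,\varepsilon)\}=(2\varepsilon)^{-d}\prod_{t=0}^{\tau-1}\Prob\{\bw_t\in\Mybox(a_t,\varepsilon)\},\qquad a=(a_0,\ldots,a_{\tau-1}).
\end{align*}
Since $\frac12\Mybox(a_t,\varepsilon)\oplus\frac12\Mybox(b_t,\varepsilon)=\Mybox(\frac{a_t+b_t}{2},\varepsilon)$, applying \eqref{eq:lc} with $\zeta=\frac12$ to each factor gives \eqref{eq:adm}.
\end{proof}

\section{System definition}
\label{sec:sys}

Fix a horizon $N$ and a time $\tau\in\{1,\ldots,N\}$. Under DPV dynamics, the state $\bx_t\in\R^n$ obeys
\begin{align}
\bx_{t+1}=A(\lambda_t)\bx_t+B(\lambda_t)u_t+F(\lambda_t)\bw_t.\label{eq:DPV}
\end{align}
The initial state, the parameters $\lambda_t$, and the inputs $u_t$ are deterministic. The disturbances $\bw_t\in\R^p$ are independent with common law $\Prob_{\bw}$. The state at time $\tau$ is thus an affine function of $\overline{\bw}=(\bw_0,\ldots,\bw_{\tau-1})\in\R^d$, $d=p\tau$:
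\begin{align}
\bx_\tau=\xnd+\CW\,\overline{\bw}.\label{eq:affine}
\end{align}
Here $\xnd\in\R^n$ and $\CW\in\R^{n\times d}$ are deterministic. The rank of $\CW$ is arbitrary, so $\bx_\tau$ need not have a density.

Under DMSP dynamics, the parameter in \eqref{eq:DPV} follows a known rule $\blam_{t+1}=l(\bsig_{t+1},t,\blam_t)$ from a known initial value. The mode $\bsig_t$ is a possibly time-inhomogeneous Markov chain on a finite set $\mathcal Q$, independent of the disturbances. Conditioned on the mode sequence $\overline{\bsig}=(\bsig_1,\ldots,\bsig_\tau)$, the state therefore has DPV dynamics up to time $\tau$, with the same disturbance law.

\section{Probabilistic occupancy functions}
\label{sec:occup}

The obstacle has a fixed shape $\Obs\subset\R^n$ and moves by translation, so at time $\tau$ it covers $\{\bx_\tau\}\oplus\Obs$.

\subsection{$\alpha$-probabilistic occupied sets under DPV dynamics}

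The probabilistic occupancy function and the $\alpha$-probabilistic occupied set of~\cite{VO} are
\begin{align}
\phi(y)=\Prob\{y-\bx_\tau\in\Obs\},\qquad\SetP(\alpha;\tau)=\{y\in\R^n:\phi(y)\geq\alpha\}.\label{eq:phi}
\end{align}
For $\delta>0$, let $\phi_\delta$ be the occupancy function of the enlarged shape $\Obs_\delta=\Obs\oplus\Ball(0,\delta)$. When $\Obs$ is compact, the compact sets $\Obs_\delta$ decrease to $\Obs$, and so
\begin{align}
\phi_\delta(y)\downarrow\phi(y)\qquad\text{as }\delta\downarrow0,\text{ for every }y\in\R^n.\label{eq:limit}
\end{align}

\begin{prop}{\textbf{(Midpoint log-concave $\phi$)}}\label{prop:mid}
Let $\Prob_{\bw}$ be log-concave and let $\Obs$ be convex and compact. Then $\phi(y_1)\phi(y_2)\leq\phi(m)^2$ for all $y_1,y_2\in\R^n$, where $m=\frac{y_1+y_2}{2}$.
\end{prop}

\begin{proof}
Given $\delta>0$, take $\bv$ and $\psi$ from Lemma~\ref{lem:box}, with $\varepsilon$ so small that $\|\CW\bv\|_2\leq\delta$ always. Set
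\begin{align*}
k_y(a)=\psi(a)\,1_{\Obs_\delta}(y-\xnd-\CW a),\qquad y\in\R^n,\ a\in\R^d.
\end{align*}
The triple $(k_{y_1},k_{y_2},k_m)$ is admissible, because $(\psi,\psi,\psi)$ is admissible, $\Obs_\delta$ is convex, and the argument of the indicator is affine in $(y,a)$. By \eqref{eq:affine}, $\int k_y=\Prob\{y-\bx_\tau-\CW\bv\in\Obs_\delta\}$, which lies between $\phi(y)$ and $\phi_{2\delta}(y)$. Lemma~\ref{lem:PL} now gives
\begin{align*}
\phi(y_1)\phi(y_2)\leq\int k_{y_1}\int k_{y_2}\leq\Big(\int k_m\Big)^2\leq\phi_{2\delta}(m)^2.
\end{align*}
Let $\delta\downarrow0$ and use \eqref{eq:limit}.
\end{proof}

\begin{prop}{\textbf{(Compact $\SetP$)}}\label{prop:compact}
Let $\Obs$ be compact and $\alpha>0$. Then $\SetP(\alpha;\tau)$ is compact.
\end{prop}

\begin{proof}
If $\|y'-y\|_2\leq\delta$, then $\phi(y')\leq\phi_\delta(y)$. Hence a point $y$ in the closure of the set has $\phi_\delta(y)\geq\alpha$ for all $\delta>0$, and $\phi(y)\geq\alpha$ by \eqref{eq:limit}. So the set is closed.

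Choose $r$ with $\Prob\{\|\bx_\tau\|_2>r\}<\alpha$. A point outside $\Obs\oplus\Ball(0,r)$ can be covered only when $\|\bx_\tau\|_2>r$. So the set lies in $\Obs\oplus\Ball(0,r)$ and is bounded.
\end{proof}

Together, the two propositions give~\cite[Thm.~5]{VO} and solve Problem~\ref{prob:DPV}.

\begin{thm}{\textbf{(Convex and compact $\SetP$)}}\label{thm:DPV}
Consider DPV dynamics with a log-concave disturbance law $\Prob_{\bw}$ and a convex, compact shape $\Obs$. For every $\alpha>0$ and $\tau\in\{1,\ldots,N\}$, the set $\SetP(\alpha;\tau)$ is convex and compact.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:mid}, the set contains the midpoint of any two of its points, and hence all their dyadic convex combinations. By Proposition~\ref{prop:compact} it is compact, so it contains the whole segment between them.
\end{proof}

\begin{rem}
The model in~\cite{VO} assumes that the disturbances have a density and are identically distributed. The proof above uses neither assumption.
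\end{rem}

\subsection{$\alpha$-probabilistic occupied sets under DMSP dynamics}

For DMSP dynamics, define $\phi_{\bfs}$ and $\SetS(\alpha;\tau)$ by the formulas in \eqref{eq:phi}. Let $\Gamma$ be the finite set of sequences $q\in\mathcal Q^\tau$ with $\pi_q=\Prob\{\overline{\bsig}=q\}>0$. For $q\in\Gamma$, write $\phi(\,\cdot\,;q)$ and $\SetP(\,\cdot\,;\tau,q)$ for the occupancy function and the occupied sets of the DPV dynamics determined by $q$.

\begin{thm}{\textbf{(Finite convex cover of $\SetS$)}}\label{thm:DMSP}
Consider DMSP dynamics with a log-concave disturbance law $\Prob_{\bw}$ and a convex, compact shape $\Obs$. For every $\alpha>0$ and $\tau\in\{1,\ldots,N\}$,
\begin{align*}
\SetS(\alpha;\tau)\subseteq\bigcup_{q\in\Gamma}\SetP\Big(\frac{\alpha}{|\Gamma|\,\pi_q};\tau,q\Big),
\end{align*}
and each set in the union is convex and compact.
\end{thm}

\begin{proof}
Conditioning on $\overline{\bsig}$ gives $\phi_{\bfs}(y)=\sum_{q\in\Gamma}\pi_q\,\phi(y;q)$. If this sum is at least $\alpha$, one of its terms is at least $\alpha/|\Gamma|$, which proves the inclusion. Theorem~\ref{thm:DPV} applies to each set in the union.
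\end{proof}

Theorem~\ref{thm:DMSP} is~\cite[Thm.~6]{VO} and solves Problem~\ref{prob:DMSP}. The pigeonhole step in its proof is that of Vinod and Oishi.

\section{Conclusion}
\label{sec:conc}

We have reproved that a convex and compact obstacle with DPV dynamics and log-concave disturbances has convex and compact occupied sets at every positive threshold, and we have recovered the resulting cover for DMSP dynamics. The standard elementary arguments establish a sharp base case, on boxes or on the line, and then propagate it by induction. In Lemma~\ref{lem:PL}, a crude bound and the inequality $K\leq\sqrt K$ replace both steps. One enlargement of the obstacle then serves three purposes: it absorbs the box averaging, and it gives both closedness and boundedness.

\begin{thebibliography}{99}

\bibitem{HVO}
B.~HomChaudhuri, A.~P. Vinod, and M.~M.~K. Oishi, ``Computation of forward stochastic reach sets: Application to stochastic, dynamic obstacle avoidance,'' in \emph{Proc. American Control Conf.}, 2017. arXiv:1610.03472.

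\bibitem{VHO}
A.~P. Vinod, B.~HomChaudhuri, and M.~M.~K. Oishi, ``Forward stochastic reachability analysis for uncontrolled linear systems using Fourier transforms,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2017. arXiv:1610.04550.

\bibitem{VO}
A.~P. Vinod and M.~M.~K. Oishi, ``Probabilistic occupancy function and sets using forward stochastic reachability for rigid-body dynamic obstacles,'' arXiv:1803.07180, 2018.

\bibitem{Borell}
C.~Borell, ``Convex set functions in $d$-space,'' \emph{Period. Math. Hungar.}, vol.~6, pp. 111--136, 1975.

\bibitem{DJ}
S.~Dharmadhikari and K.~Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.

\bibitem{HO}
H.~Hadwiger and D.~Ohmann, ``Brunn-Minkowskischer Satz und Isoperimetrie,'' \emph{Math. Z.}, vol.~66, pp. 1--8, 1956.

\bibitem{Prekopa71}
A.~Pr\'ekopa, ``Logarithmic concave measures with application to stochastic programming,'' \emph{Acta Sci. Math. (Szeged)}, vol.~32, 1971.

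\bibitem{Leindler}
L.~Leindler, ``On a certain converse of H\"older's inequality II,'' \emph{Acta Sci. Math. (Szeged)}, vol.~33, 1972.

\bibitem{Prekopa73}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{Gardner}
R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~39, pp. 355--405, 2002.

\bibitem{CM}
D.~Cordero-Erausquin and B.~Maurey, ``Some extensions of the Pr\'ekopa--Leindler inequality using Borell's stochastic approach,'' arXiv:1512.05131, 2015.

\bibitem{MR}
J.~M. Machado and J.~P.~G. Ramos, ``A height transportation approach to the quantitative Pr\'ekopa--Leindler inequality,'' arXiv:2611.03295, 2026.

\bibitem{Simon}
B.~Simon, \emph{Convexity: An Analytic Viewpoint}. Cambridge Univ. Press, 2011.

\bibitem{SW}
A.~Saumard and J.~A. Wellner, ``Log-concavity and strong log-concavity: A review,'' \emph{Statistics Surveys}, vol.~8, pp. 45--114, 2014. arXiv:1404.5886.

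\bibitem{NT}
S.~Nakamura and H.~Tsuji, ``A generalized Legendre duality relation and Gaussian saturation,'' arXiv:2409.13611, 2024.

\bibitem{CW}
T.~A. Courtade and E.~Wang, ``Generalized Blaschke--Santal\'o-type inequalities, without symmetry restrictions,'' arXiv:2509.08998, 2025.

\bibitem{KL}
B.~Klartag and J.~Lehec, ``Poisson processes and a log-concave Bernstein theorem,'' arXiv:1802.04176, 2018.

\end{thebibliography}

\end{document}
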